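# Multivariate Density Estimation via Adaptive Partitioning: The Rates Attained by Sequential and Local Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of the partitions found by sampling algorithms for a posterior distribution on binary partitions. The dimension $p$ is fixed. The true density lies between $1/2$ and $2$ and can be approximated at rate $I^{-r}$ with $I$ cells, so that the exact posterior concentrates at rate $n^{-r/(2r+1)}$ up to logarithms. We consider sequential samplers that propose blocks or chains of $n^{o(1)}$ cuts in proportion to posterior probability. The best worst-case rate among them is $n^{-\gamma+o(1)}$, where
$$\gamma=\frac{r}{2r+1}\cdot\frac{2r}{2r+p-1}.$$
One particle attains this rate. For $p\ge2$ and every $\epsilon>0$ there is $c>0$ such that $\exp(n^c)$ steps cannot guarantee an error below $n^{-\gamma-\epsilon}$. If the size penalty of the prior is large enough, the same lower bound holds for every posterior-invariant Markov chain with local moves, started at the output of the one-cut sequential sampler. Under that penalty and for $p\ge3$, chains that alter $n^{o(1)}$ cells per step have no polynomial rate in polynomial time from a worst-case start.

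*MSC:* Primary 62G20; secondary 62G07, 65C05.

*Keywords:* density estimation, adaptive partitioning, sequential importance sampling, Markov chain Monte Carlo.

## 1. Introduction

This paper concerns the statistical accuracy of the algorithms that compute Bayesian histograms on adaptive partitions. A regular histogram needs too many cells when the dimension $p$ is large. The optional Pólya tree [18] and the Bayesian sequential partition [12] therefore place a prior on partitions formed by repeated midpoint cuts, and let the data decide where to refine.

Liu and Wong [11] gave the theoretical case for this approach; see also [10]. If the true density can be approximated at rate $I^{-r}$ by histograms with $I$ cells, their posterior concentrates at rate $n^{-r/(2r+1)}$ up to logarithms. The exponent does not involve $p$, in contrast with Stone's exponent $\kappa/(2\kappa+p)$ for smoothness $\kappa$ [15]. For computation they refer to the sequential importance sampler of Lu, Jiang and Wong [12], which grows partitions one cut at a time. Their theorem, however, describes the exact posterior, while a user sees only the partitions that the sampler has found.

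This leaves two questions. Question 1: what rate can a sequential sampler guarantee under the same approximation condition, if it may look ahead and use many particles? Question 2: can a Markov chain with local moves recover what the sequential sampler has lost?

We answer the first question for densities bounded above and below, and for samplers that propose blocks or chains of $n^{o(1)}$ cuts according to posterior probability. The best worst-case exponent is
$$\gamma=\frac{r}{2r+1}\cdot\frac{2r}{2r+p-1}\tag{1.1}$$
(Theorems 2.1 and 2.2). It equals the posterior exponent only when $p=1$, and it decays like $1/p$. The curse of dimensionality, absent from the posterior, thus returns in the computation.

The answer to the second question is negative when the size penalty of the prior is large enough. A local chain started at the output of the one-cut sampler can stay at this accuracy for $\exp(n^c)$ steps (Theorem 2.3). If $p\ge3$ and the chain alters few cells per step, there are starting points from which it attains no polynomial rate in polynomial time (Theorem 2.4).

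Formula (1.1) has a simple explanation. A feature of the density that is spread over $m$ cuts offers only $1/m$ of its value to each cut, so much weaker features can outbid it. These can lead the sampler to subdivide $p-1$ coordinates until each cell holds about $n^{2r/(2r+p-1)}$ observations. The important feature, lying along the last coordinate, must then be learned separately in each cell. Substituting this sample size into the posterior rate gives $n^{-\gamma}$. Our upper bound shows that, with look-ahead along chains, nothing worse can happen.

We now turn to earlier work, most of which concerns regression. Kim and Ročková [8] showed for one-dimensional dyadic trees that a deep isolated signal can make the standard chain mix in superpolynomial time. They repaired this by attaching whole twigs, and our chain rule is the sequential form of their idea. Ronen et al. [13] proved an exponential mixing time lower bound for a single tree with a restricted set of moves. Tan et al. [17] bounded hitting times for sums of trees with discrete covariates. Slow mixing alone is compatible with every visited tree being an accurate estimate. Our bounds concern the estimation error itself, and hold for all invariant kernels with local moves.

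For greedy partitioning, rates are known under conditions that make the signal visible to single cuts, such as sufficient impurity decrease [4] or the conditions of Sha, Yu and Fong [14] for densities. Our upper bound needs no such condition. Lower bounds for greedy trees with a growing number of binary covariates appear in [1] and [16]. The idea of distracting a greedy rule by decoy variables is taken from that literature. Here the dimension is fixed, and the upper and lower exponents agree.

Section 2 defines the samplers and states the results. Section 3 collects estimates for the posterior probability of a partition. Sections 4 and 5 develop the upper and lower bounds, and Section 6 assembles the proofs of the theorems.

## 2. Main results on the rates of samplers

Let $Y_1,\dots,Y_n$ be independent with density $f_0$ on $\Omega=[0,1)^p$. Write $P_0$ for their law, $P_n$ for the empirical measure and $\mu$ for Lebesgue measure. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\rho(f,g)=\|\sqrt f-\sqrt g\|$ is the Hellinger distance.

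### 2.1. Densities on binary partitions

A *box* is a product $B=B^1\times\dots\times B^p$ of half-open dyadic intervals. Its *$j$-depth* is $k$ if $B^j$ has length $2^{-k}$, and its *depth* is the sum of its $j$-depths. The *cut* $(B,j)$ bisects $B$ in direction $j$.

A *binary partition* $T$ is obtained from $\{\Omega\}$ by successive cuts of cells. It can be represented by a binary tree whose internal nodes carry directions, so there are at most $(4p)^I$ partitions with $|T|=I$ cells. Let $\Theta(T)$ be the set of densities constant on the cells of $T$, and let $\Theta_I=\bigcup_{|T|\le I}\Theta(T)$. The histogram $\hat f_T$ equals $P_n(B)/\mu(B)$ on each $B\in T$.

### 2.2. Approximation error

Fix $r,A_0>0$. We work on the class of densities
$$\mathcal F=\{f:\ \tfrac12\le f\le2,\ \ \rho(f,\Theta_I)\le A_0I^{-r}\text{ for all }I\ge1\}.$$

### 2.3. Prior specification

Fix $\lambda,\alpha>0$. As in [11], the size $I\le n$ has prior probability proportional to $\exp(-\lambda I\log I)$, and the partition is uniform given its size. The cell probabilities are Dirichlet$(\alpha,\dots,\alpha)$. We follow [12] in not truncating this distribution. Let $\pi(T)$ be the posterior probability of $T$.

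"With high probability" means with probability tending to one, uniformly over $f_0\in\mathcal F$, under the data and any randomization. Unless stated otherwise, constants may depend on $p,r,A_0,\alpha,\lambda$, and $n$ is large.

### 2.4. Sequential samplers

A *plan* for $T$ is a nonempty sequence of successive cuts, starting from $T$ and ending at a partition with at most $n$ cells. We consider two rules for the set of admissible plans.

* The *block rule* with horizon $b$ admits every plan with at most $b$ cuts.
* The *chain rule* admits the plans $(B_1,j_1),\dots,(B_k,j_k)$ in which each $B_{i+1}$ is a half produced by the preceding cut, and each $B_i$ has depth less than $L=\lceil\log^2n\rceil$. For this rule we put $b=L$.

A *step* from $T$ draws an admissible plan with probability proportional to the posterior probability of its final partition. It then applies the plan, or a nonempty initial part of it. The block rule with $b=1$ is the proposal of [12]. Larger horizons give look-ahead proposals of the kind reviewed in [9].

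A *sequential sampler* starts with $\{\Omega\}$ and repeatedly takes a step from some partition that it has already produced. The choice of that partition is arbitrary, which allows for many particles and any resampling scheme. Let $\mathcal V$ be the set of partitions produced, including $\{\Omega\}$. The output $\hat T$ is drawn from $\pi$ restricted to $\mathcal V$.

**Theorem 2.1.** *Let $p\ge1$. Run one particle under the chain rule, applying each plan in full, until it has $n$ cells. With high probability,*
$$\rho(f_0,\hat f_{\hat T})\le n^{-\gamma}(\log n)^C .$$

**Theorem 2.2.** *Let $p\ge2$ and $\epsilon>0$. There are $c>0$ and densities $f_0=f_0^{(n)}\in\mathcal F$ with the following property. Suppose a sequential sampler uses the chain rule, or the block rule with $b=n^{o(1)}$, and takes at most $\exp(n^c)$ steps. Then with probability tending to one,*
$$\rho(f_0,\Theta(\hat T))\ge n^{-\gamma-\epsilon}.$$

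The last bound applies to every density on the output partition, however its heights are chosen.

### 2.5. Markov chains

A partition *uses* a hyperplane if one of its cuts lies in that hyperplane. A transition $T\to T'$ is *$b$-local* if one of the following holds:

1. $T'$ uses at most $b$ hyperplanes that $T$ does not use;
2. $T'$ results from changing the directions at no more than $b$ nodes of a tree representing $T$.

This covers the grow, prune, change and swap moves of [5], at any level of the tree. It also covers twigs of length at most $b$, and any removal or rearrangement of cuts within the hyperplanes already in use. A transition is *$b$-small* if the sets of cells satisfy $|T\triangle T'|\le b$.

The kernels below may depend on the data in any way and need not be reversible. The constant $\lambda_0$ depends only on $p,r,\alpha$.

**Theorem 2.3.** *Let $p\ge2$, $\epsilon>0$, $\lambda\ge\lambda_0$ and $b=n^{o(1)}$. The constant $c$ and the densities in Theorem 2.2 can be chosen, together with nonrandom partitions $T^*$, so that the following hold with probability tending to one.*

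*(a) A sequential sampler with horizon one, which takes at most $\exp(n^c)$ steps and grows some particle to $n$ cells, outputs $T^*$.*

*(b) A $\pi$-invariant Markov chain $(X_i)$ with $b$-local transitions and $X_0=T^*$ satisfies*
$$\min_{i\le\exp(n^c)}\rho(f_0,\Theta(X_i))\ge n^{-\gamma-\epsilon}.$$

**Theorem 2.4.** *Let $p\ge3$, $\epsilon>0$, $\lambda\ge\lambda_0$ and $b=n^{o(1)}$. There are $c>0$, densities $f_0=f_0^{(n)}\in\mathcal F$ and nonrandom partitions $T^*$ with the following property. A $\pi$-invariant Markov chain with $b$-small transitions and $X_0=T^*$ satisfies, with probability tending to one,*
$$\min_{i\le\exp(n^c)}\rho(f_0,\Theta(X_i))\ge n^{-\epsilon}.$$

### 2.6. Discussion

#### 2.6.1. Comparison to the exact posterior

The unfavorable densities depend on $n$, as in a minimax lower bound. The exact posterior attains the exponent $r/(2r+1)$ uniformly on $\mathcal F$ (Remark 3.1), so the loss is due to the samplers. For $r=1$ and $p=50$, the dimension mentioned in [11], the posterior exponent is $1/3$ and $\gamma=2/153$.

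#### 2.6.2. Computational issues

The lower bounds do not apply to all algorithms. Criteria that are additive over cells can be optimized over dyadic partitions by dynamic programming [2, 6], at a cost exponential in $p$. Our results measure what is lost when global search is replaced by sequential or local search.

For Markov chains we prove only lower bounds, from the stated starting points and for large $\lambda$. The proof in [11] also takes $\lambda$ large. Theorems 2.1 and 2.2 hold for every $\lambda>0$.

#### 2.6.3. Univariate case

When $p=1$, Theorem 2.1 says that look-ahead along chains recovers the posterior exponent. This agrees with the benefit of twigs found in [8]. Theorem 2.2 shows that this remedy is already insufficient when $p=2$.

## 3. Bounds for the posterior score

For a box $B$, put $f_B=P_0(B)/\mu(B)$ and $K(B)=\int_Bf_0\log(f_0/f_B)$. Since $1/2\le f_0\le2$,
$$K(B)\asymp\int_B(f_0-f_B)^2\asymp\min_{x\in\mathbb R}\int_B(\sqrt{f_0}-x)^2,\tag{3.1}$$
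with absolute constants. For a partition $T$, let $f_T$ equal $f_B$ on each cell $B$, and define
$$K(T)=\sum_{B\in T}K(B),\qquad H(T)=nK(T)+|T|\log n.$$
Then $\rho^2(f_0,f_T)\le K(T)\le C\rho^2(f_0,\Theta(T))$.

Let $N_B=nP_n(B)$, and let $\nu_I$ be the number of partitions of size $I$. We have $\pi(T)\propto e^{S(T)}$, where for $I=|T|\le n$ the *score* $S(T)$ is given by
$$e^{S(T)}=\frac{e^{-\lambda I\log I}}{\nu_I}\,\frac{\Gamma(\alpha I)}{\Gamma(\alpha)^I\,\Gamma(n+\alpha I)}\prod_{B\in T}\frac{\Gamma(N_B+\alpha)}{\mu(B)^{N_B}}\prod_{i=1}^n\frac1{f_0(Y_i)}.$$
Put $\Delta(B)=N_B\log\frac{N_B}{nP_0(B)}-N_B+nP_0(B)\ge0$. Stirling's formula gives
$$S(T)=\sum_i\log\frac{f_T}{f_0}(Y_i)+\sum_{B\in T}\{\Delta(B)+v(B)\}+U(I)-\lambda I\log I,\tag{3.2}$$
where $|v(B)|$, $|U(1)|$ and $|U(I+1)-U(I)|$ are at most $C\log n$, with $C=C(p,\alpha)$. For the last of these we use $(I+1)^{-2}\le\nu_{I+1}/\nu_I\le pI$, which follows by counting cuts and merges.

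To describe a single cut, define
$$J(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}.$$
If the cut $(B,j)$ has halves $B',B''$ and $Q$ is a measure, its *gain* is $J_Q(B,j)=J(Q(B'),Q(B''))\le Q(B)$. The cut decreases $K(T)$ by exactly $J_{P_0}(B,j)$. By (3.2), it changes the score by
$$nJ_{P_n}(B,j)+O(\log n).\tag{3.3}$$
We also record the expansion
$$J\big(m(1+u),m(1-u)\big)=m\sum_{k\ge1}\frac{u^{2k}}{k(2k-1)},\qquad |u|\le1.\tag{3.4}$$

**Lemma 3.1.** *For nonnegative $x,y,x',y'$,*
$$\big(\sqrt{J(x,y)}-\sqrt{J(x',y')}\big)^2\le4(\sqrt x-\sqrt{x'})^2+4(\sqrt y-\sqrt{y'})^2.\tag{3.5}$$
*With high probability, for all boxes $B$ and directions $j$,*
$$\big(\sqrt{P_n(B)}-\sqrt{P_0(B)}\big)^2+\big(\sqrt{J_{P_n}(B,j)}-\sqrt{J_{P_0}(B,j)}\big)^2\le\frac{C\log n}n.\tag{3.6}$$

*Proof.* Endres and Schindelin [7] proved that $\sqrt J$ is a metric on $[0,\infty)$. By (3.4), $J(x,x')\le2(\sqrt x-\sqrt{x'})^2$. The triangle inequality now gives (3.5).

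Boxes form a class of VC dimension at most $2p$. The relative deviation inequalities [3, Theorem 5.1] therefore give, with high probability and for all $B$,
$$|P_n(B)-P_0(B)|\le\{C\max(P_n(B),P_0(B))\log n/n\}^{1/2}.$$
This bounds the first term in (3.6), and (3.5) bounds the second. ∎

The next lemma treats whole partitions. In part (b), the random error depends only on the number of cells in which two partitions differ. We write $T\vee T^*$ for their common refinement.

**Lemma 3.2.** *(a) With high probability, every $T$ with $|T|\le n$ satisfies*
$$|S(T)+nK(T)|\le\tfrac12nK(T)+C|T|\log n.$$

*(b) Let $T^*$ be a nonrandom partition whose cells have depth at most $\log_2n$. At most $n^{Ck}$ partitions satisfy $|T\setminus T^*|=k$. With high probability, every $T$ with $|T|\le n$ satisfies*
$$\begin{aligned}S(T)-S(T^*)\le{}&-cn\|f_T-f_{T^*}\|^2+Cn\|f_{T\vee T^*}-f_{T^*}\|^2+C|T\triangle T^*|\log n\\&-\lambda\big(|T|\log|T|-|T^*|\log|T^*|\big).\end{aligned}$$
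*The constants in (b) depend only on $p$ and $\alpha$.*

*Proof.* Fix $k$ disjoint boxes. Their counts can take at most $(n+1)^k$ values. By the standard bound for multinomial probabilities, each value has probability at most $\exp(-\sum\Delta(B))$, where the sum is over the $k$ boxes. Hence
$$\mathbb P\Big(\sum\Delta(B)\ge x\Big)\le(n+1)^ke^{-x}.\tag{3.7}$$

The variable $\log(f_T/f_0)(Y_1)$ is bounded by $\log4$ in absolute value. Its mean is $-K(T)$ and its variance is at most $CK(T)$. Part (a) follows from (3.2), (3.7), Bernstein's inequality and a union bound over the at most $(4p)^I$ partitions of each size $I$.

For the count in (b), note that $T\setminus T^*$ determines $T$. In a tree for $T$, every leaf below a node of depth $\lfloor\log_2n\rfloor+1$ belongs to $T\setminus T^*$. So $T\setminus T^*$ is the set of leaves of at most $k$ trees, with $k$ leaves in total, rooted at boxes of depth at most $\log_2n+1$. There are $n^{O(1)}$ choices for each root and $e^{O(k)}$ choices for the labelled forest.

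Now put $\ell=\log(f_T/f_{T^*})$ and $k=|T\setminus T^*|$. We have $|\ell|\le2|f_T-f_{T^*}|$. By Bernstein's inequality, (3.7) and a union bound, with high probability every $T$ satisfies
$$\sum_i\ell(Y_i)+\sum_{B\in T\setminus T^*}\Delta(B)\le n\int f_0\ell+C\|f_T-f_{T^*}\|\sqrt{nk\log n}+Ck\log n.$$
Since $\ell$ is constant on the cells of $T\vee T^*$,
$$\begin{aligned}\int f_0\ell&=\int f_{T^*}\ell+\int(f_{T\vee T^*}-f_{T^*})\ell\\&\le-\tfrac18\|f_T-f_{T^*}\|^2+2\|f_{T\vee T^*}-f_{T^*}\|\,\|f_T-f_{T^*}\|.\end{aligned}$$
Absorb the two cross terms into half of the negative term by the arithmetic–geometric mean inequality. Then apply (3.2), in which the common cells of $T$ and $T^*$ cancel. ∎

It follows that the output of a sampler is nearly as good as the best partition it has produced.

**Lemma 3.3.** *With high probability, every $T_0$ with $|T_0|\le n$ satisfies*
$$\pi\{T:H(T)>C H(T_0)\log n\}\le\frac2n\,\pi(T_0),$$
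*and every $T$ satisfies $\rho^2(f_0,\hat f_T)\le CH(T)/n$.*

*Proof.* Likelihood ratios have mean one, so
$$\mathbb E\sum_Te^{S(T)+|T|}\le\sum_{I\ge1}e^{I-\lambda I\log I}<\infty.$$
With high probability the sum over $T$ is therefore at most $n$.

Lemma 3.2(a) gives $S(T_0)\ge-C_1H(T_0)$. Put $I_0=(C_1+2)H(T_0)$. Since $H(T_0)\ge\log n$, the partitions with $|T|>I_0$ have total weight
$$\sum_{|T|>I_0}e^{S(T)}\le ne^{-I_0}\le e^{S(T_0)}/n.$$
There are at most $(4p)^{I_0+1}$ other partitions. By Lemma 3.2(a), those with $nK(T)>C_2I_0\log n$ also have total weight at most $e^{S(T_0)}/n$ when $C_2$ is large. This proves the first claim.

The second follows from $\rho^2(f_0,f_T)\le K(T)$ and (3.6). ∎

**Remark 3.1.** Take for $T_0$ a best partition of size $\lceil n^{1/(2r+1)}\rceil$. Lemma 3.3 shows that, for $T$ drawn from $\pi$, with high probability $\rho(f_0,\hat f_T)\le Cn^{-r/(2r+1)}\log n$. This is the exponent of [11], uniformly on $\mathcal F$.

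## 4. Upper bound along the sequential path

Consider the particle of Theorem 2.1. Let $T_0=\{\Omega\},T_1,\dots$ be its partitions, and let $\omega_i$ be the chain leading from $T_i$ to $T_{i+1}$. In this section we consider only steps with $|T_i|\le n-L$, at which the size constraint excludes no chain.

For a chain $\omega$, let $V_Q(\omega)$ be the sum of its gains under $Q$. Put $\Lambda=L^2/n$. By (3.6) and Minkowski's inequality, with high probability every chain satisfies
$$\big|\sqrt{V_{P_n}(\omega)}-\sqrt{V_{P_0}(\omega)}\big|\le\sqrt\Lambda.\tag{4.1}$$

Each step has at most $nL(2p)^L$ admissible plans. So with high probability, every plan drawn has a score within $L^2$ of the best one. By (3.3),
$$V_{P_n}(\omega)\le V_{P_n}(\omega_i)+2\Lambda\quad\text{for every chain $\omega$ admissible at }T_i.\tag{4.2}$$
We work on these events, and the rest of the section is deterministic.

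For $M\ge1$, choose $g_M\in\Theta_M$ with $\rho(f_0,g_M)\le A_0M^{-r}$, and fix a tree for it. Put
$$e_M(A)=\int_A(\sqrt{f_0}-\sqrt{g_M})^2.$$
Call a cut $(A,j)$ *$M$-aligned* if this tree contains a cut $(B,j)$ with $B^j=A^j$. Whenever the tree bisects an interval in direction $j$, it also bisects all dyadic ancestors of that interval. Hence, if $(A,j)$ is not aligned, $g_M$ does not depend on $y^j$ within $A$.

The key fact is that the particle makes a non-aligned cut only where no cut has a large gain.

**Lemma 4.1.** *Suppose the particle makes a cut $(A,j)$ that is not $M$-aligned. Then every cut $(B,l)$ with $B\subset A$ satisfies*
$$J_{P_0}(B,l)\le C\{Le_M(A)+\Lambda\}.$$

*Proof.* Let $Q$ have density $g_M$, and put $\zeta^2=Le_M(A)+\Lambda$. Every box $B$ satisfies $(\sqrt{P_0(B)}-\sqrt{Q(B)})^2\le e_M(B)$. By (3.5) and (4.1), every chain $\omega$ starting at $A$ therefore satisfies
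$$\big|\sqrt{V_{P_n}(\omega)}-\sqrt{V_Q(\omega)}\big|\le C\zeta.\tag{4.3}$$

Let $\omega_A$ be the final part of the drawn chain, beginning with $(A,j)$. Replacing it by any chain $\omega$ starting at $A$ gives an admissible plan. Thus (4.2) yields
$$V_{P_n}(\omega)\le V_{P_n}(\omega_A)+2\Lambda.\tag{4.4}$$

Form $\omega'$ from $\omega_A$ by deleting all cuts in direction $j$ and replacing the $j$th side of each remaining box by $A^j$. Then $\omega'$ is either empty or a chain starting at $A$. Since $g_M$ does not depend on $y^j$ in $A$, the deleted cuts have $Q$-gain zero. Each remaining box is stretched by a factor of at least two, and by homogeneity of $J$ its $Q$-gain is multiplied by the same factor. So $V_Q(\omega')\ge2V_Q(\omega_A)$.

Combining this with (4.3) and (4.4) gives
$$\sqrt{2V_Q(\omega_A)}\le\sqrt{V_Q(\omega_A)}+C\zeta,$$
and hence $V_Q(\omega_A)\le C\zeta^2$. By (4.3), (4.4) and (4.1), every chain starting at $A$ has $V_{P_0}\le C\zeta^2$.

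A cut inside $A$ whose box has depth less than $L$ lies on such a chain. Any deeper cut has gain at most $2^{1-L}\le\Lambda$. ∎

We can now bound the current error by the progress of the next step.

**Lemma 4.2.** *Put $x_i=K(T_i)-K(T_{i+1})+\Lambda$. Then $K(T_i)\le C_0Lx_i^{2\gamma}$.*

*Proof.* As $K(T_i)$ is bounded, we may assume $x_i\le1$. We have $V_{P_0}(\omega_i)=K(T_i)-K(T_{i+1})$. By (4.1), (4.2) and the last paragraph of the preceding proof, every cut inside a cell of $T_i$ has $P_0$-gain at most $Cx_i$.

Fix integers $m,M\ge1$. In the tree grown by the particle up to $T_i$, stop each branch just before its first cut that is not $M$-aligned. This gives a coarsening $\mathcal A$ of $T_i$. Each $A\in\mathcal A$ is either a cell of $T_i$ or a box covered by Lemma 4.1. In both cases, every cut inside $A$ has gain at most $C\{Le_M(A)+x_i\}$.

Let $m_A\le m$ be the number of cuts in the tree of $g_m$ both of whose halves meet $A$. Restricted to $A$, these are midpoint cuts, and they divide $A$ into boxes on which $g_m$ is constant. The quantity $K(A)$ is the sum of the gains of these cuts and the values of $K$ on the resulting boxes. By (3.1),
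$$K(A)\le Cm_A\{Le_M(A)+x_i\}+Ce_m(A).\tag{4.5}$$

The hyperplanes used by the tree of $g_M$ form a product grid with at most $M$ intervals in each direction. Every $A\in\mathcal A$ is a union of grid cells. A hyperplane perpendicular to a coordinate axis meets at most $M^{p-1}$ grid cells, and so at most $M^{p-1}$ members of $\mathcal A$. Consequently $\sum_Am_A\le mM^{p-1}$. Summing (4.5) gives
$$K(T_i)\le K(\mathcal A)\le CL\big\{m^{-2r}+m\,(M^{-2r}+M^{p-1}x_i)\big\}.$$

Take $M=\lceil x_i^{-1/(2r+p-1)}\rceil$. The inner parenthesis is then at most $Cy$, where $y=x_i^{2r/(2r+p-1)}$. Taking $m=\lceil y^{-1/(2r+1)}\rceil$ gives the bound $CLy^{2r/(2r+1)}=CLx_i^{2\gamma}$. ∎

**Lemma 4.3.** *Some $T_i$ satisfies $H(T_i)\le n^{1-2\gamma}(\log n)^C$.*

*Proof.* Put $K_*=C_0L(2\Lambda)^{2\gamma}$. Suppose that $K(T_i)\ge2^lK_*$ for an integer $l\ge0$. Since $2\gamma<1$, Lemma 4.2 gives $x_i\ge2^{l+1}\Lambda$. The next step therefore decreases $K$ by at least $2^l\Lambda$.

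It follows that at most $1+K_*/\Lambda$ steps begin with $K(T_i)\in[2^lK_*,2^{l+1}K_*)$. Only $O(\log n)$ values of $l$ occur, and each step adds at most $L$ cells. So $K(T_i)$ falls below $K_*$ while $|T_i|\le n^{1-2\gamma}(\log n)^C$, which is less than $n-L$. ∎

## 5. Lower bounds for sequential and local moves

### 5.1. A density with decoys

Let $p\ge2$. For a small $\sigma>0$, define
$$\tau=\frac{1-(4r+1)\sigma}{2r+p-1},\qquad\xi=\frac{1+\sigma-(p-1)\tau}{2r+1},\qquad\theta=\frac1{4r+2}.$$
As $\sigma\to0$, we have $r\xi\to\gamma$ and $\xi/\tau\to2r/(2r+1)$. Fix $\sigma$ so small that
$$2\sigma<\xi<\tau,\qquad\sigma<r\xi<\min(\gamma+\epsilon,\tfrac12),\qquad\sigma<\theta<(p-1)\tau.$$
Set
$$a=\lceil2\sigma\log_2n\rceil,\quad t=\lfloor\tau\log_2n\rfloor,\quad s=\lfloor\xi\log_2n\rfloor,\quad h=\lceil\log_2p\rceil,\quad D=(p-1)t,$$
$$\delta=2^{-r(a+t)}/\log n,\qquad\eta=2^{-rs}/\log n.$$
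Then $a+h<s<t$ and $\delta t\le\eta\le n^{-\sigma}$. Moreover,
$$n\delta^22^{-D}=n^{\sigma+o(1)},\qquad n\delta^2t^22^{-a-D}=n^{-\sigma+o(1)},\qquad n\eta^22^{-s-D}=n^{-\sigma+o(1)}.\tag{5.1}$$

Let $\chi_k(x)=\pm1$ according to the $k$th binary digit of $x$. Let $z\in\{1,\dots,2^h\}$ encode digits $a+1,\dots,a+h$ of $y^p$. Define
$$f_0(y)=1+\delta\sum_{j<p}\mathbf 1\{z=j\}\sum_{k=1}^t\chi_k(y^j)+\eta\,\mathbf 1\{z=p\}\,\chi_s(y^p).\tag{5.2}$$
The last term is the important feature, and the middle terms are decoys. A partition that first determines $z$ can fit each term on its own support. A partition that ignores $z$ sees all the decoys everywhere.

**Lemma 5.1.** *The density (5.2) belongs to $\mathcal F$. Every box $B$ of $p$-depth less than $s$ satisfies*
$$K(B)\ge c\,\eta^2\mu(B\cap\{z=p\}).\tag{5.3}$$

*Proof.* The nonconstant terms for different values of $z$ have disjoint supports and mean zero. So $f_0$ is a density with $|f_0-1|\le\eta$. For $I<2^s$, the uniform density approximates it with error $O(\eta)=o(I^{-r})$.

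For $2^s\le I<2^{a+h+t}$, omit the decoys. The result belongs to $\Theta_{2^s}$ and has error $O(\delta\sqrt t)=o(I^{-r})$.

For larger $I$ we have $f_0\in\Theta_I$. Indeed, after direction $p$ is cut to depth $a+h$, each slab needs at most $2^t$ cells.

Finally, flipping digit $s$ of $y^p$ preserves $B$, $z$ and $\mu$, and it changes $f_0$ by $\pm2\eta$ on $\{z=p\}$. With (3.1), this gives (5.3). ∎

Call $(B,j)$ a *decoy cut* if $j<p$ and the $j$-depth of $B$ is less than $t$. Every box of depth less than $D$ admits a decoy cut. Put $u=\lceil\log_2(b+1)\rceil+1=o(\log n)$. A cut is *premature* if it is not a decoy cut and its box has depth at most $D-u$.

**Lemma 5.2.** *Under (5.2), with probability tending to one, a sampler as in Theorem 2.2 with $c=\sigma/4$ never makes a premature cut.*

*Proof.* Work on the event (3.6). We first compute the gains inside a box $A$ obtained from $\Omega$ by decoy cuts. Put
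$$E=\tfrac12\,n\delta^24^{-h}\mu(A)\ge n^{\sigma-o(1)}.$$
Suppose the averages of $f_0$ on the two halves of a cut $(B,j)$ differ by $2d$. By (3.4), its $P_0$-gain is $\frac12\mu(B)d^2(1+O(\eta))$. For $B\subset A$ there are three cases.

* If $B$ has $p$-depth less than $a$, then $|d|=\delta2^{-h}$ for a decoy cut and $d=0$ otherwise.
* If the cut resolves digit $s$ of $y^p$, then $|d|\le\eta$ and $\mu(B)\le2^{1-s}\mu(A)$.
* In all other cases, $|d|\le\delta t$ and $\mu(B)\le2^{-a}\mu(A)$.

Give the cut the weight $w=\mu(B)/\mu(A)$ if it is a decoy cut in the first case, and $w=0$ otherwise. By (5.1) and (3.6),
$$nJ_{P_n}(B,j)=E\{w+O(n^{-\sigma/3})\}.\tag{5.4}$$

Now suppose that $T$ was grown without premature cuts, and consider an admissible plan containing one. Let $A$ be the box of its first premature cut. Then $A$ was obtained by decoy cuts only. Let $k\le b$ be the number of cuts that the plan makes inside $A$, including the cut of $A$ itself, which has weight zero. We replace these $k$ cuts and keep all the others.

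Under the block rule, let $W_k$ be the sum of the $k$ largest relative volumes of nodes in an infinite binary tree. The original cuts have total weight at most $W_k-1$. Replace them by $k$ decoy cuts in breadth-first order. This is possible because $A$ has depth at most $D-u$, and the new total weight is $W_k$.

Under the chain rule, the original total weight is $0$ if $k=1$ and less than $1$ if $k\ge2$. Replace the cuts by a chain of $\min(k,2)$ decoy cuts. The new total weight is $1$ or $3/2$, respectively.

In both cases the new plan is admissible, is no longer than the old one, and has weight larger by at least $1/2$. By (3.3) and (5.4), its score is larger by at least
$$E\{\tfrac12-O(bn^{-\sigma/3})\}-O(b\log n)\ge n^{\sigma/2}.$$
Each plan containing a premature cut is therefore drawn with probability at most $\exp(-n^{\sigma/2})$. There are at most $b(pn)^b=\exp(n^{o(1)})$ plans. A union bound over plans and steps completes the proof. ∎

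### 5.2. Partitions that trap a chain

Let $T^*$ be a nonrandom partition into $I$ cells of equal volume, with $n^\theta\le I\le n$. Write $\operatorname{Var}_B$ for variance under the uniform distribution on $B$. Call a partition $T$ with $|T|\le n$ *tame* if

1. $n\|f_{T\vee T^*}-f_{T^*}\|^2\le|T\triangle T^*|$, and
2. every $B\in T\setminus T^*$ with $\mu(B)\ge1/I$ satisfies $n\operatorname{Var}_B(f_{T^*})\ge I\log^2n$.

The first condition says that $T$ discovers little that $T^*$ has missed. The second says that each large new cell loses something that $T^*$ had found.

**Lemma 5.3.** *There is $\lambda_0=\lambda_0(p,r,\alpha)$ such that, for $\lambda\ge\lambda_0$, with high probability*
$$\pi\{T\text{ tame}:|T\triangle T^*|=d\}\le n^{-d}\,\pi(T^*)\quad\text{for all }d\ge1.$$

*Proof.* Let $T$ be tame. Put $k=|T^*\setminus T|$ and $k'=|T\setminus T^*|$, so that $d=k+k'$. Let $x/I$ be the total volume of the cells in condition 2. Since $f_T$ is constant on each of them,
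$$n\|f_T-f_{T^*}\|^2\ge x\log^2n.$$

The other new cells have volume at most $1/(2I)$, and all new cells together have volume $k/I$. Hence $k\le x+k'/2$, which is equivalent to $k'-k\ge(d-4x)/3$. By convexity,
$$|T|\log|T|-I\log I\ge(k'-k)(1+\log I).$$
Lemma 3.2(b) and condition 1 now give
$$S(T)-S(T^*)\le-cx\log^2n+Cd\log n-\tfrac\lambda3(d-4x)(1+\log I)\le\Big(C-\frac{\lambda\theta}3\Big)d\log n$$
for large $n$. At most $n^{Cd}$ partitions have $|T\triangle T^*|=d$. The constants do not depend on $\lambda$, so the claim follows for large $\lambda$. ∎

We apply this lemma to two examples, with $R=n^{\sigma/2}$ in both.

For the density (5.2), let $T^*$ consist of the $I=2^D$ *columns*, namely the boxes with $j$-depth $t$ for all $j<p$ and $p$-depth zero. Let $q(T)$ be the number of hyperplanes perpendicular to direction $p$ that $T$ uses.

**Lemma 5.4.** *For the density (5.2), a partition $T$ with $|T|\le n$ is tame if $q(T)\le2R$, or if $T$ refines $T^*$.*

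*Proof.* We have
$$f_{T^*}=1+\delta2^{-h}\sum_{j<p}\sum_{k\le t}\chi_k(y^j).$$
A box of volume at least $2^{-D}$ that is not a column has $j$-depth less than $t$ for some $j<p$. On such a box, $\operatorname{Var}_B(f_{T^*})\ge\delta^24^{-h}$. So condition 2 follows from (5.1).

On a cell of $T\vee T^*$, the difference $f_{T\vee T^*}-f_{T^*}$ vanishes if the $p$-depth is at most $a$. It is $O(\delta t)$ if the $p$-depth is less than $s$, and it is always $O(\eta)$.

The $p$th sides of depth greater than $a$ cover a length of at most $q(T)2^{-a}$, because each lies in an interval of depth $a$ that has been bisected. Likewise, those of depth at least $s$ cover a length of at most $q(T)2^{1-s}$. Only columns in $T^*\setminus T$ contribute, so by (5.1),
$$n\|f_{T\vee T^*}-f_{T^*}\|^2\le|T^*\setminus T|\,q(T)\,n^{-\sigma+o(1)}.$$
This gives condition 1 when $q(T)\le2R$.

If $T$ refines $T^*$, the same estimates show that each new cell contributes at most $n^{-\sigma+o(1)}$. Condition 1 follows again. ∎

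For the second example let $p\ge3$. Choose $\sigma>0$ with $4r\sigma<\epsilon$ and $(8r+3)\sigma<1/2$, and now put
$$a=\lceil2\sigma\log_2n\rceil,\qquad w=\lfloor(1-(8r+3)\sigma)\log_2n\rfloor,\qquad\delta=4^{-ra}/\log n,$$
$$f_0(y)=1+\delta\chi_a(y^1)+\delta\chi_a(y^2).\tag{5.5}$$
This density belongs to $\Theta_{4^a}$ and is within $O(\delta)$ of the uniform density. Hence it lies in $\mathcal F$.

To form $T^*$, cut the irrelevant direction 3 to depth $w$. In the slabs with $\chi_w(y^3)=1$, cut direction 1 to depth $a$. In the other slabs, cut direction 2 to depth $a$. Then $I=2^{a+w}$ lies between $n^{1/2}$ and $n$, and $n\delta^2/I=n^{\sigma+o(1)}$. Each slab captures one term of (5.5) and misses the other. Adjacent slabs are cut in different directions, which prevents them from being merged a few cells at a time.

**Lemma 5.5.** *For the density (5.5), every partition with $|T\triangle T^*|\le2R$ is tame.*

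*Proof.* Define $k$ and $k'$ as in the proof of Lemma 5.3. Each of the $k$ removed cells contains at most $k'$ cells of $T\vee T^*$. On such a cell, $f_{T\vee T^*}-f_{T^*}$ vanishes unless the missed digit is resolved. In that case it equals $\pm\delta$, and the cell has volume at most $2^{-a}/I$. Thus
$$n\|f_{T\vee T^*}-f_{T^*}\|^2\le kk'n^{-\sigma+o(1)}\le k,$$
which is condition 1.

Let $B\in T\setminus T^*$ have volume at least $1/I$. If $B$ lies in one slab, its depth in the direction cut within that slab is less than $a$. Then $\operatorname{Var}_B(f_{T^*})=\delta^2$.

Otherwise, half of $B$ lies in slabs of each kind. Since $B$ meets only removed cells, it meets at most $k$ slabs. If its 1-depth and 2-depth were both at least $a$, we would have $\mu(B)\le k2^{-w-2a}<1/I$. So one of them is less than $a$, and $\operatorname{Var}_B(f_{T^*})\ge\delta^2/2$. Condition 2 follows in both cases. ∎

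## 6. Proofs of the theorems

*Proof of Theorem 2.1.* By Lemma 4.3, with high probability $\mathcal V$ contains a partition with $H\le n^{1-2\gamma}(\log n)^C$. Lemma 3.3 holds simultaneously for all reference partitions, so we may apply it to this one. It gives $H(\hat T)\le n^{1-2\gamma}(\log n)^{C}$ with high probability, after enlarging $C$. The second part of that lemma gives the stated rate. ∎

*Proof of Theorem 2.2.* Take the density (5.2) and $c=\sigma/4$. The set $\mathcal V$ contains $\{\Omega\}$, and $H(\{\Omega\})\le Cn\eta^2$. By Lemma 3.3 and (5.1), with probability tending to one,
$$|\hat T|\le Cn\eta^2=2^{s+D}n^{-\sigma+o(1)}.$$

By Lemma 5.2, no cut in direction $p$ was made at depth $D-u$ or less. A cell of $p$-depth at least $s$ therefore has volume at most $2^{-s-D+u}$. The total volume of such cells in $\hat T$ is at most $n^{-\sigma+o(1)}$.

The set $\{z=p\}$ has volume $2^{-h}$. Summing (5.3) over the other cells shows that $K(\hat T)$ is at least a constant multiple of $\eta^2$. The same is then true of $\rho^2(f_0,\Theta(\hat T))$. Since $\eta=n^{-r\xi+o(1)}$ and $r\xi<\gamma+\epsilon$, the theorem follows. ∎

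**Remark 6.1.** Theorem 2.2 also holds if $\hat T$ is drawn from $\mathcal V$ according to nonnegative importance weights $W$ satisfying $\mathbb E[W(T)\mid Y_1,\dots,Y_n]\le\pi(T)$ and $W(\{\Omega\})=\pi(\{\Omega\})$. Markov's inequality transfers the bound of Lemma 3.3 to these weights, and the rest of the proof is unchanged.

*Proof of Theorem 2.3.* Take the density (5.2), the partition $T^*$ into columns, and $c=\sigma/4$.

(a) Let $T\ne T^*$ be a partition obtained by decoy cuts. Some cell admits a further decoy cut, which raises the score by at least $n^{\sigma-o(1)}$, by (3.3) and (5.4). Every cut of a cell of $T$ that is not a decoy cut has $P_0$-gain zero, and so changes the score by $O(\log n)$.

By a union bound, with probability tending to one all steps from such partitions are decoy cuts. Then $\mathcal V$ contains $T^*$ and consists of coarsenings and refinements of $T^*$. All of these are tame by Lemma 5.4. By Lemma 5.3, the output equals $T^*$ with conditional probability at least $1-2/n$.

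(b) Let $\mathcal B=\{T:|T\triangle T^*|\le R\}$. A partition in $\mathcal B$ retains at least half of the columns. By (5.3), it satisfies $\rho(f_0,\Theta(T))\ge n^{-\gamma-\epsilon}$. It remains to show that the chain stays in $\mathcal B$.

Consider any tree representing some $T\in\mathcal B$. Every leaf below a node with direction $p$ belongs to $T\setminus T^*$, so the tree has at most $R$ such nodes. After a $b$-local transition of either kind, we therefore have $q(T')\le R+b\le2R$. By Lemma 5.4, the first state outside $\mathcal B$ lies in
$$\mathcal E=\{T\text{ tame}:|T\triangle T^*|>R\}.$$

Condition on the data. Since $\pi$ is invariant and $X_0=T^*$, we have $\pi(T^*)\,\mathbb P(X_i\in\mathcal E)\le\pi(\mathcal E)$ for every $i$. On the event of Lemma 5.3, it follows that
$$\mathbb P\big(X_i\notin\mathcal B\text{ for some }i\le e^{n^c}\big)\le e^{n^c}\,\frac{\pi(\mathcal E)}{\pi(T^*)}\le2e^{n^c}n^{-R}\to0.\tag{6.1}$$
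This proves (b). ∎

*Proof of Theorem 2.4.* Take the density (5.5), its partition $T^*$, and $c=\sigma/4$. Define $\mathcal B$ and $\mathcal E$ as above. A $b$-small transition from $\mathcal B$ leads to a partition with $|T\triangle T^*|\le2R$, which is tame by Lemma 5.5. Hence (6.1) applies.

Every $T\in\mathcal B$ retains at least half of the cells of $T^*$, and $f_0$ has variance $\delta^2$ on each of them. By (3.1), $\rho(f_0,\Theta(T))$ is at least a constant multiple of $\delta=n^{-4r\sigma+o(1)}$. Since $4r\sigma<\epsilon$, the proof is complete. ∎
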